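# On the Linear Convergence of Exact Penalty Sequential Quadratic Programming under Second-Order Sufficiency: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Anitescu's convergence theorem for sequential quadratic programming (SQP) with an $L^\infty$ penalty function. Suppose that the matrices of the quadratic programs are bounded and uniformly positive definite, that the penalty parameter is eventually constant, and that the iterates converge to a point where the second-order sufficient condition holds for every Lagrange multiplier. Then the penalty function converges Q-linearly and the iterates R-linearly for the minimization rule, the limited minimization rule, and the Armijo rule with initial stepsize at most one. The proof rests on one Taylor expansion of the Lagrangian and uses no constraint qualification or sensitivity theory. The original statement also allows larger initial Armijo stepsizes. We show by example that both rates can then fail.

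**Keywords:** Linear Convergence, Exact Penalty Function, Degenerate Constraints, Armijo Rule.

## 1 Introduction

When the gradients of the active constraints of a nonlinear program are dependent, or strict complementarity fails, the classical local analysis of SQP does not apply. Anitescu [1, Theorem 3.4] treated this case for the line search method with an $L^\infty$ penalty function. He assumed bounded and uniformly positive definite matrices, an eventually constant penalty parameter, and convergence to a strict local minimum at which the Mangasarian-Fromovitz constraint qualification (MFCQ) holds and every multiplier satisfies the second-order sufficient condition. The conclusion is Q-linear convergence of the penalty function and R-linear convergence of the iterates.

The proof in [1] constructs a once differentiable augmented Lagrangian and estimates it uniformly over the polytope of multipliers. It then uses the sensitivity theory of Robinson [11] to compare the computed multipliers with the optimal ones. Three separate estimates result: quadratic growth of the penalty function, a bound on the distance to the solution, and a bound on the error in the penalty function. The companion paper [2] obtains R-linear convergence under MFCQ and a quadratic growth condition.

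Other routes to such estimates are available. Hager and Gowda [9] bound the error of an approximate primal-dual solution by the violation of the first-order conditions, without MFCQ. One can also pass from second-order conditions to exactness and growth of the penalty function (see [10]), from growth to subregularity of its subdifferential (see [5] and its references), and from there to error bounds and linear rates by the results of Drusvyatskiy and Lewis [7] and Drusvyatskiy, Ioffe, and Lewis [6]. That route relies on second-order variational analysis and Ekeland's principle.

In this paper we use only Taylor's theorem, compactness, and the optimality conditions of a quadratic program. We expand the ordinary Lagrangian *at the current iterate, with the current multiplier*, and evaluate the expansion at the solution. The resulting inequality replaces all three estimates of [1]. The distance from the current multiplier to the optimal ones never enters, so MFCQ is not needed.

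Several ingredients are borrowed. The plan of comparing both the error and the decrease per iteration with one residual is that of [1], as is the descent estimate (15). The use of the predicted decrease as a residual, and the passage from a distance bound to a value bound by a lower quadratic estimate, appear in [6]. Normalizing a sequence to produce a critical direction is the classical way of using second-order conditions [8, 11]. What is new here is their combination in the single inequality (13), which makes the intermediate theory unnecessary.

One correction to the statement in [1] is unavoidable. It permits any initial stepsize $s>0$ in the Armijo rule, and in that generality the two rates are false (Section 3.4). For the Armijo rule we prove them when the accepted stepsizes are eventually at most one, which is automatic if $s\le1$. Everything else in [1, Theorem 3.4], including stationarity of accumulation points for every $s>0$, is proved without added hypotheses.

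### 1.1 Background and Assumptions

Let $f:R^n\to R$, $h:R^n\to R^m$, and $g:R^n\to R^r$ be twice continuously differentiable, and consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0. \tag{1}$$

We write $h'$ and $g'$ for the Jacobians, $g^\pm=\max\{0,\pm g\}$ componentwise, $\xi=(\lambda,\mu)$, and

$$\mathcal L(x,\xi)=f(x)+\lambda^Th(x)+\mu^Tg(x).$$

Let $\mathcal M(x)$ be the set of all $\xi$ that satisfy the Karush-Kuhn-Tucker (KKT) conditions

$$\nabla_x\mathcal L(x,\xi)=0,\quad h(x)=0,\quad g(x)\le0,\quad\mu\ge0,\quad\mu^Tg(x)=0. \tag{2}$$

For $\xi^*\in\mathcal M(x^*)$, let $\mathcal F(x^*,\xi^*)$ be the cone of vectors $w$ such that

$$h'(x^*)w=0,\qquad\nabla g_j(x^*)^Tw\le0\ \text{ if }g_j(x^*)=0,\qquad\nabla g_j(x^*)^Tw=0\ \text{ if }\mu_j^*>0. \tag{3}$$

The *second-order sufficient condition* at $x^*$ is

$$w^T\nabla_{xx}\mathcal L(x^*,\xi^*)w>0\quad\text{for all }\xi^*\in\mathcal M(x^*)\text{ and all }w\in\mathcal F(x^*,\xi^*)\setminus\{0\}. \tag{4}$$

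It is implied by conditions (7–10) of [1], which ask for a uniform positive lower bound.

The penalty function with parameter $c>0$ is

$$\phi(x)=f(x)+cP(x),\qquad P(x)=\max\{0,|h_1(x)|,\dots,|h_m(x)|,g_1(x),\dots,g_r(x)\}.$$

A point is *stationary* for $\phi$ if all directional derivatives of $\phi$ there are nonnegative.

The *linearization algorithm* [1, 3] starts from $x^0$ and $c^0>0$. At iteration $k$ it finds the solution $(d^k,\zeta^k)$ of

$$\begin{aligned}\text{minimize}\quad&\nabla f(x^k)^Td+\tfrac12d^TH^kd+c^k\zeta\\ \text{subject to}\quad&-\zeta\le h_i(x^k)+\nabla h_i(x^k)^Td\le\zeta,&&i=1,\dots,m,\\ &g_j(x^k)+\nabla g_j(x^k)^Td\le\zeta,&&j=1,\dots,r,\\ &0\le\zeta.\end{aligned} \tag{5}$$

The symmetric matrices $H^k$ satisfy, for fixed $\Gamma_0\ge\gamma_0>0$,

$$\gamma_0\|w\|^2\le w^TH^kw\le\Gamma_0\|w\|^2,\qquad w\in R^n. \tag{6}$$

Take any multipliers of (5). Let $\lambda_i^k$ be the multiplier of the right inequality for $h_i$ minus that of the left one, let $\mu_j^k$ be the multiplier for $g_j$, and put $\xi^k=(\lambda^k,\mu^k)$. With a fixed $\gamma>0$, the algorithm sets

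$$x^{k+1}=x^k+\alpha^kd^k,\qquad c^{k+1}=\max\{c^k,\ \gamma+\|\xi^k\|_1\}. \tag{7}$$

Write $q_k=(d^k)^TH^kd^k$. The stepsize $\alpha^k$ comes from one of the following rules, where $\phi$ has parameter $c^k$ and the numbers $s>0$, $\tau\in(0,1)$, $\sigma\in(0,\frac12)$ are fixed.

(a) *Minimization rule:* $\alpha^k$ minimizes $\phi(x^k+\alpha d^k)$ over $\alpha\ge0$.

(b) *Limited minimization rule:* $\alpha^k$ minimizes it over $\alpha\in[0,s]$.

(c) *Armijo rule:* $\alpha^k$ is the first $\alpha$ among $s,\tau s,\tau^2s,\dots$ for which $\phi(x^k)-\phi(x^k+\alpha d^k)\ge\sigma\alpha q_k$.

As in [1, Theorem 3.4], we assume throughout that $c^k=c$ for all large $k$. Discarding finitely many iterates, we may take this to hold for all $k$. Then $\phi(x^k)$ is nonincreasing, and (7) gives

$$\|\xi^k\|_1\le c-\gamma. \tag{8}$$

## 2 Properties of the Predicted Decrease of the Penalty Function

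Our residual is the decrease of $\phi$ that linearization predicts for a unit step:

$$\Delta_k=cP(x^k)-\nabla f(x^k)^Td^k.$$

We first express it through the Lagrangian.

**Lemma 2.1** *For every $k$ we have $\mu^k\ge0$,*

$$\begin{gathered}\nabla_x\mathcal L(x^k,\xi^k)=-H^kd^k,\qquad h(x^k)+h'(x^k)d^k=0,\\ g(x^k)+g'(x^k)d^k\le0,\qquad(\mu^k)^T\big(g(x^k)+g'(x^k)d^k\big)=0,\end{gathered} \tag{9}$$

*and*

$$\Delta_k=\phi(x^k)-\mathcal L(x^k,\xi^k)+q_k\ \ge\ \gamma P(x^k)+(\mu^k)^Tg^-(x^k)+q_k. \tag{10}$$

**Proof** We omit the index $k$ and the arguments. Stationarity of (5) in $\zeta$ says that the multipliers of all its constraints sum to $c$. Adding the complementarity conditions and using (8), we obtain

$$c\zeta=\lambda^T(h+h'd)+\mu^T(g+g'd)\le(c-\gamma)\zeta.$$

Hence $\zeta=0$, and the optimality conditions of (5) give (9). From (9),

$$f+\nabla f^Td=\mathcal L+\nabla_x\mathcal L^Td=\mathcal L-q,$$

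which is the equality in (10). The inequality follows from (8), since

$$\phi-\mathcal L=cP-\lambda^Th-\mu^Tg^++\mu^Tg^-\ge\gamma P+\mu^Tg^-.\qquad\square$$

Taking limits in (9) shows that, along any subsequence,

$$(x^k,d^k,\xi^k)\to(\bar x,0,\bar\xi)\quad\text{implies}\quad\bar\xi\in\mathcal M(\bar x). \tag{11}$$

The next result is the core of the proof.

**Theorem 2.2** *Suppose that $x^k\to x^*$, that $d^k\to0$, and that (4) holds. Then there is a constant $C$ such that, for all large $k$,*

$$\phi(x^k)-\phi(x^*)+\|x^k-x^*\|^2\le C\Delta_k. \tag{12}$$

**Proof** Put $e^k=x^k-x^*$ and $E_k=\phi(x^k)-\phi(x^*)$. Since $\phi(x^k)$ is nonincreasing, $E_k\ge0$. By (8) and (11), $x^*$ is feasible. Taylor's theorem at $x^k$ and (9) therefore give

$$\phi(x^*)=f(x^*)\ \ge\ \mathcal L(x^*,\xi^k)=\mathcal L(x^k,\xi^k)+(e^k)^TH^kd^k+\tfrac12(e^k)^TQ^ke^k,$$

where $Q^k=\nabla_{xx}\mathcal L(y^k,\xi^k)$ for some $y^k$ between $x^k$ and $x^*$. By (10), $\mathcal L(x^k,\xi^k)\ge\phi(x^k)-\Delta_k$ and $q_k\le\Delta_k$. With the Cauchy-Schwarz inequality for $H^k$, we obtain

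$$E_k+\tfrac12(e^k)^TQ^ke^k\ \le\ \Delta_k+\sqrt{\Gamma_0\Delta_k}\,\|e^k\|. \tag{13}$$

The matrices $Q^k$ are bounded, so (12) follows from (13) once we know that $\|e^k\|^2=O(\Delta_k)$.

Suppose that this fails. Then along a subsequence we have $t_k=\|e^k\|>0$, $\Delta_k=o(t_k^2)$, $e^k/t_k\to w\ne0$, and $\xi^k\to\xi^*$. By (11), $\xi^*\in\mathcal M(x^*)$. Dividing (13) by $t_k^2$ and using $E_k\ge0$, we find

$$w^T\nabla_{xx}\mathcal L(x^*,\xi^*)w\le0. \tag{14}$$

By (10), $h(x^k)$ and $g^+(x^k)$ are $o(t_k^2)$, and so is $g_j^-(x^k)$ whenever $\mu_j^*>0$. But $h(x^k)/t_k\to h'(x^*)w$, and $g_j(x^k)/t_k\to\nabla g_j(x^*)^Tw$ whenever $g_j(x^*)=0$. Thus $w$ satisfies (3), and (14) contradicts (4). $\square$

**Note** The same proof accommodates a growth hypothesis of the kind studied in [2]. Condition (4) may be replaced, here and in Theorem 3.2, by the existence of $\beta>0$ such that

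$$\max\{f(x)-f(x^*),\,P(x)\}\ge\beta\|x-x^*\|^2\quad\text{for all }x\text{ near }x^*.$$

Indeed, along the subsequence above, $P(x^k)=o(t_k^2)$ and

$$f(x^k)-f(x^*)=\mathcal L(x^k,\xi^*)-\mathcal L(x^*,\xi^*)+o(t_k^2)=\tfrac12t_k^2\,w^T\nabla_{xx}\mathcal L(x^*,\xi^*)w+o(t_k^2),$$

so (14) again gives a contradiction.

## 3 Linear Convergence of the Linearization Algorithm

### 3.1 Outline of the Proof

Theorem 2.2 bounds the error by $\Delta_k$. It remains to compare $\Delta_k$ with the actual decrease

$$D_k=\phi(x^k)-\phi(x^{k+1}).$$

On bounded sets, every rule gives $q_k=O(D_k)$, and this yields stationarity of accumulation points. Except for Armijo steps longer than one, we also have $\Delta_k=O(D_k)$, and this yields the rates.

### 3.2 Proof of the Descent Estimate

**Lemma 3.1** *For every bounded set $X$ there is $\kappa>0$ such that, whenever $x^k\in X$,*

**a)** $D_k\ge\kappa q_k$;

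**b)** $D_k\ge\kappa\Delta_k$, *unless the Armijo rule is used and $\alpha^k>1$.*

**Proof** For $x^k\in X$ the directions $d^k$ are bounded, by (6), (8), and (9). Let $\alpha\in[0,1]$. By (9), the linearized constraints at $x^k+\alpha d^k$ are violated by at most $(1-\alpha)P(x^k)$. The errors of linearization in $f$, $h$, and $g$ are $O(\alpha^2\|d^k\|^2)=O(\alpha^2q_k)$, uniformly for $x^k\in X$. Hence there is $K\ge1$ such that

$$\phi(x^k)-\phi(x^k+\alpha d^k)\ge\alpha\Delta_k-K\alpha^2q_k,\qquad\alpha\in[0,1]. \tag{15}$$

Since $q_k\le\Delta_k$, the right-hand side is at least $\alpha\Delta_k/2$ for $\alpha\le1/(2K)$.

Both minimization rules do at least as well as the stepsize $\min\{s,1/(2K)\}$. This proves part b for them, and part a follows.

The Armijo test is passed by every $\alpha\le1/(2K)$, because $\Delta_k/2\ge\sigma q_k$. Therefore $\alpha^k\ge\bar\alpha=\min\{s,\tau/(2K)\}$, and $D_k\ge\sigma\alpha^kq_k$ gives part a. If $\alpha^k\le1$, we may also apply (15) at $\alpha^k$ to get

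$$\bar\alpha\Delta_k\le\alpha^k\Delta_k\le D_k+K\alpha^kq_k\le(1+K/\sigma)D_k,$$

which gives part b. $\square$

### 3.3 The Linear Convergence Theorem

**Theorem 3.2** *Let $f,g,h$ be twice continuously differentiable, and let $x^k$ be generated by the linearization algorithm with the minimization, limited minimization, or Armijo rule. Assume that (6) holds and that $c^k=c$ for all large $k$.*

**a)** *Every accumulation point of $x^k$ is a stationary point of $\phi$ and a KKT point of (1).*

**b)** *Suppose that $x^k\to x^*$ and that (4) holds at $x^*$. For the Armijo rule, suppose also that $\alpha^k\le1$ for all large $k$, as is the case when $s\le1$. Then $\phi(x^k)\to\phi(x^*)$ Q-linearly and $x^k\to x^*$ R-linearly.*

**Proof** a) Let $x^k\to\bar x$ along a subsequence. The monotone sequence $\phi(x^k)$ then converges, so $D_k\to0$. By Lemma 3.1a, $d^k\to0$ along the subsequence. By (8) and (11), there is $\bar\xi\in\mathcal M(\bar x)$ with $\|\bar\xi\|_1\le c$. Consequently $\phi\ge\mathcal L(\cdot,\bar\xi)$ everywhere, with equality at $\bar x$. For every direction $w$ it follows that

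$$\phi'(\bar x;w)\ge\nabla_x\mathcal L(\bar x,\bar\xi)^Tw=0.$$

b) As in part a, $d^k\to0$. Let $E_k=\phi(x^k)-\phi(x^*)\ge0$. By Theorem 2.2 and Lemma 3.1b, there is $\delta>1$ such that, for all large $k$,

$$E_k+\|x^k-x^*\|^2\le\delta(E_k-E_{k+1}).$$

Hence $E_{k+1}\le(1-1/\delta)E_k$ and $\|x^k-x^*\|^2\le\delta E_k$, which give the two rates. $\square$

### 3.4 The Issue of Long Armijo Steps

Inequality (77) of [1] applies a descent estimate, established only for small stepsizes, to the accepted Armijo stepsize. The last display in the proof of Lemma 3.1 justifies such an inequality for stepsizes up to one. The following examples show that for longer steps the theorem itself fails. They are not needed for the proof above.

In both examples $n=m=1$, there are no inequalities, $H^k=1$, and $\sigma\in(0,\frac12)$ is arbitrary. We have $h(0)=0$ and $h'(0)=1$. Thus $x^*=0$ is a strict local minimum at which MFCQ holds, and the second-order condition holds because the cone (3) is $\{0\}$. At a point $x$ near zero, the solution and multiplier of (5) are

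$$d=-\frac{h(x)}{h'(x)},\qquad\zeta=0,\qquad\lambda=-\frac{f'(x)+d}{h'(x)},$$

provided that $|\lambda|\le c$. We will have $|f'(0)|+\gamma<c^0$. So these formulas apply, and $c^k=c^0$, as long as the iterates stay near zero.

**Example 3.3** (*Both rates fail.*) Take

$$f(x)=x-10x^2,\qquad h(x)=x-x^2,\qquad c^0=3,\quad\gamma=1,\quad s=3,\quad\tau=\tfrac12.$$

Near zero we have $d(x)=-x-x^2+O(x^3)$ and

$$\phi(x)=4x-13x^2\quad(x\ge0),\qquad\phi(x)=-2x-7x^2\quad(x\le0).$$

Start from a small $x>0$. The first trial point is

$$y=x+3d(x)=-2x-3x^2+O(x^3),\qquad\phi(y)=4x-22x^2+O(x^3).$$

The decrease is $9x^2+O(x^3)$, while the Armijo test requires $3\sigma x^2+O(x^3)$. So $y$ is accepted.

From $y$, the stepsize $3$ leads to the point $4x+O(x^2)$. There $\phi=16x+O(x^2)>\phi(y)$, so this step is rejected. The stepsize $\frac32$ leads to

$$z=y+\tfrac32d(y)=x-\tfrac92x^2+O(x^3),\qquad\phi(z)=4x-31x^2+O(x^3).$$

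The decrease is again $9x^2+O(x^3)$, and the test requires $6\sigma x^2+O(x^3)$. So $z$ is accepted.

For small $x>0$ we have $0<z\le x-4x^2$, so the pattern repeats. From any small $x^0>0$ we therefore obtain $x^k\to0$, with $x^{2k}>0$ and $x^{2k+2}/x^{2k}\to1$. Since also $\phi(x^{2k})/x^{2k}\to4$, neither $x^k$ nor $\phi(x^k)$ converges even R-linearly. All the hypotheses of [1, Theorem 3.4] hold.

**Example 3.4** (*The bound $s\le1$ cannot be raised.*) Fix $s\in(1,2)$, put $t=s-1$, and take

$$f(x)=(s-2)x+\frac{x^2}{2-s},\qquad h(x)=x,\qquad c^0=s,\quad\gamma=t.$$

Then $d(x)=-x$ near zero, and

$$\phi(x)=\max\{2tx,-2x\}+\frac{x^2}{2-s}.$$

The stepsize $s$ takes $x$ to $-tx$. This lowers the quadratic term by $sx^2$. It leaves the first term unchanged if $x>0$ and lowers it if $x<0$. The step is therefore always accepted, and $x^k=(-t)^kx^0\to0$ for small $x^0>0$. However, $\phi(x^{2k+1})/\phi(x^{2k})\to1$, so $\phi(x^k)$ does not converge Q-linearly.

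**Note** Long steps do no harm if $q_k$ is replaced by $\Delta_k$ in the Armijo test, as is customary in convex-composite optimization [4]. Every $\alpha\le1/(2K)$ still passes, and the test itself gives $D_k\ge\sigma\bar\alpha\Delta_k$. For this modified rule, Theorem 3.2 holds for every $s>0$ with no condition on $\alpha^k$.

## 4 Conclusions

Once the penalty parameter has settled, the update rule keeps the computed multipliers bounded, and no constraint qualification is needed to control them. If the iterates converge to a point that satisfies the second-order sufficient condition for all multipliers, one expansion of the Lagrangian bounds both the squared distance to that point and the error in the penalty function by the predicted decrease.

With bounded and uniformly positive definite matrices, linear convergence then follows whenever the line search realizes a fixed fraction of the predicted decrease. The two minimization rules do so, and so does the Armijo rule with $s\le1$. The Armijo rule of [1] with $s>1$ need not.
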